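\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Toff}{T_{\textup{off}}}
\newcommand{\Ton}{T_{\textup{on}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Stability Proof for Single-Input Controllable Linear
Systems Under Periodic DoS Jamming Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shisheh Foroush and Mart\'{\i}nez proved that a single-input
controllable linear system of order at most four can be stabilized
through a periodically jammed channel. The operator must know the
period, and a positive lower bound on how long the jammer sleeps at
the start of each period. Their controller places all poles at
$-\lambda$, with $\lambda$ large, and is updated on a schedule derived
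from the Jordan form of the closed loop. We give a short,
self-contained proof for the same controller and schedule. It rests on
one differential inequality and needs no asymptotic analysis of the
sampling period. It covers every order and every Jordan basis, and
gives exponential stability with a closed-form contraction factor.
\end{abstract}

\section{Introduction}

A plant that is operated over a wireless link is exposed to
\textit{Denial-of-Service (DoS)} attacks. While the link is jammed,
the actuator holds its last command and an unstable plant drifts away.
The operator must therefore recover, during the pauses of the jammer,
more than is lost between them.

Optimal control under such attacks is studied in discrete time
in~\cite{ACS,GLB}. In continuous time, the paper~\cite{FMcdc} builds
on the \textit{triggering control} of~\cite{Tab} and gives conditions
on a periodic jammer under which stability is preserved. The
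work~\cite{DT} allows aperiodic attacks, and its stability theorems
limit the fraction of jammed time in terms of the feedback gain.

The closest reference to this note is~\cite{FM}. Its main result,
Theorem~5.1, states that for single-input controllable systems of
order at most four, a large enough gain defeats any periodic jammer
with known period and known minimal sleeping time. The proof has two
long parts. The first shows that the sampling period tends to zero as
the gain grows, by Ger\v{s}gorin's theorem and an argument by
contradiction. The second controls the conditioning of a Jordan basis
through semi-algebraic functions and Galois theory, which is where the
bound on the order enters. The same authors went on to multi-input
plants and unknown jammers in~\cite{FMmulti,FMsiam}. To our
recollection those works drop the bound on the order, so we claim no
priority for that extension. We did not have their full texts, and our
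step-by-step comparison is with~\cite{FM}.

We prove the theorem of~\cite{FM} without either part, by means of two
observations.
\begin{enumerate}
\item While the input is held, the velocity obeys the open-loop
  equation $\ddot x=A\dot x$. It thus suffices to bound the state and
  the velocity when the jamming starts. The position of the last
  sample plays no role.
\item With a scalar input, the triggering condition in \emph{any}
  Jordan basis bounds the input error in one explicit basis, given by
  Pascal's triangle. The conditioning of the original basis never has
  to be estimated.
\end{enumerate}

The remaining ingredients are known. Playing an exponential decay
against a polynomial overshoot is the plan of~\cite{FM}. For unsampled
feedback it appears in~\cite{FL,CGLW}, which sharpen the Squashing
Lemma of~\cite{PM}. The triggering inequality is used at the onset of
an attack in~\cite[Lemma~1]{DT}, there to bound the held sample. The
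facts we need about Pascal matrices and Jordan blocks are classical;
see, e.g.,~\cite{CV,LR}. All of these facts are proved below, and no
cited result enters our proofs.

Section~\ref{sec-problem} sets up the problem, and
Section~\ref{sec-prel} introduces the gain and the Pascal coordinates.
Section~\ref{sec-trig} describes the triggering strategy and derives
the differential inequality, from which Section~\ref{sec-stab} deduces
the theorem. Section~\ref{sec-ex} evaluates the resulting bound on two
examples, and Section~\ref{sec-concl} concludes.

\section{Problem Formulation}
\label{sec-problem}

In this section, we fix the models of the plant and the jammer, which
are those of~\cite{FM}. The closed loop is:
\begin{subequations}
\label{eqn-loop}
\begin{align}
\dot x(t)&=Ax(t)+Bu(t)\,,\\
u(t)&=Kx(t_k)\,,\quad t\in[t_k,t_{k+1})\,,
\end{align}
\end{subequations}
where $x\in\real^n$, $u\in\real$, the pair $(A,B)$ is controllable,
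and $0=t_0<t_1<\cdots$ are the update times. We write $|\cdot|$ for
the Euclidean norm and $\|\cdot\|$ for the induced matrix norm.
Solutions are continuous and piecewise smooth, and a dot denotes the
right derivative.

The jammer has period $T$, and it sleeps at least during the
\textit{windows}:
\begin{equation*}
W_j=[jT,\;jT+\Toff]\,,\quad j=0,1,2,\dots\,,
\end{equation*}
where $0<\Toff<T$. Here $\Toff$ is the known lower bound that is
called $\Toff^{\textup{cr}}$ in~\cite{FM}. The actual sleeping times
may be longer and may vary between periods. We set $\Ton=T-\Toff$.

\begin{quote}
\emph{[Problem formulation]}: Given $T$ and $\Toff$, select a gain
$K$ and update times inside the windows that
make~\eqref{eqn-loop} asymptotically stable.
\end{quote}

\section{Preliminaries}
\label{sec-prel}

This section introduces the gain and puts the closed-loop matrix into
Jordan form explicitly. Let $N$ be the $n\times n$ matrix with ones on
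the superdiagonal and zeros elsewhere, so that $\|N\|\le1$. As
in~\cite{FM}, we take the plant in controllable canonical form:
\begin{equation}
\label{eqn-canon}
B=[0,\dots,0,1]^{\top},\quad A=N-B\,[a_n,\dots,a_1]\,,
\end{equation}
and for $\lambda>0$ we use the gain:
\begin{equation}
\label{eqn-gain}
K_\lambda=[a_n-k_n,\dots,a_1-k_1]\,,\quad
k_i=\binom{n}{i}\lambda^i\,.
\end{equation}

Identify a row vector $c=[c_0,\dots,c_{n-1}]$ with the polynomial
$c(s)=\sum_i c_is^i$. For $\lambda\in\real$, the \textit{Pascal
matrix} $P_\lambda$ is the matrix whose rows are
$1,\,s+\lambda,\,\dots,\,(s+\lambda)^{n-1}$. It is lower triangular
with unit diagonal, and hence $P_\lambda B=B$.

\begin{proposition}
\label{prop-pascal}
For $\lambda>0$, we have $P_\lambda^{-1}=P_{-\lambda}$ and:
\begin{gather}
\|P_{\pm\lambda}\|\le\sqrt n\,(1+\lambda)^{n-1}\,,
\label{eqn-norm}\\
P_\lambda(A+BK_\lambda)P_\lambda^{-1}=-\lambda I+N\,.
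\label{eqn-jordan}
\end{gather}
\end{proposition}
\begin{proof}
The map $c\mapsto cP_\lambda$ is the substitution
$c(s)\mapsto c(s+\lambda)$, which gives the inverse. The absolute
values of the entries in any row of $P_{\pm\lambda}$ add up to at most
$(1+\lambda)^{n-1}$, so the Frobenius norm gives~\eqref{eqn-norm}.

The rows of $A+BK_\lambda$ are $s,\dots,s^{n-1}$ and
$s^n-(s+\lambda)^n$. Thus $c\mapsto c(A+BK_\lambda)$ is multiplication
by $s$ modulo $(s+\lambda)^n$. The rows of
$P_\lambda(A+BK_\lambda+\lambda I)$ are therefore
$s+\lambda,\dots,(s+\lambda)^{n-1},0$, which are the rows of
$NP_\lambda$.
\end{proof}

\section{Jordan Decomposition and Triggering Strategy}
\label{sec-trig}

We now recall the strategy of~\cite{FM} and extract the one inequality
that we need from it. Let $T_\lambda$ be any Jordan basis of the
closed loop, that is, any invertible matrix with:
\begin{equation}
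\label{eqn-anybasis}
T_\lambda^{-1}(A+BK_\lambda)T_\lambda=-\lambda I+N\,.
\end{equation}
We assume nothing about its dependence on $\lambda$. Let
$\sigma\in(0,1)$ and $\lambda>\|N\|+1/2$, and put $e(t)=x(t_k)-x(t)$
for $t\in[t_k,t_{k+1})$. With its denominator cleared, the
event-triggering condition~\cite[Eq.~(7)]{FM} reads:
\begin{multline}
\label{eqn-event}
\|T_\lambda^{-1}BK_\lambda T_\lambda\|^2\,|T_\lambda^{-1}e|^2\\
\le\sigma\,(2\lambda-1-2\|N\|)\,|T_\lambda^{-1}x|^2\,.
\end{multline}

The sampling period $\tau_\lambda>0$ is any lower bound on the
inter-event times of this condition that is valid for all initial
states~\cite[Remark~4.2]{FM}. In other words, \eqref{eqn-event}
\emph{holds whenever the latest update is less than $\tau_\lambda$
old}.

\begin{remark}
\label{rem-exist}
Such a bound exists, as is well known~\cite{Tab}. Indeed, while the
input is held, $x(t_k+h)=M(h)x(t_k)$, where the matrix $M(h)$ is
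independent of $x(t_k)$ and tends to $I$ as $h\to0$. So, for small
$h$, we have
$|T_\lambda^{-1}e|\le
\|T_\lambda^{-1}M(h)^{-1}T_\lambda-I\|\,|T_\lambda^{-1}x|$, and the
matrix norm on the right tends to zero.
\end{remark}

\begin{definition}[{\cite[Definition~4.6]{FM}}]
\label{defn-trig}
The update times are the instants $jT$, $j\ge0$, together with all the
integer multiples of $\tau_\lambda$ that lie in some window $W_j$.
\end{definition}

All these updates fall inside the windows, so none is jammed.

\begin{proposition}
\label{prop-key}
Let $\lambda\ge32n$, let $x$ solve~\eqref{eqn-loop} with the gain
$K_\lambda$ and the update times of Definition~\ref{defn-trig}, and
put $y=P_\lambda x$. Then, at every point of every window:
\begin{equation}
\label{eqn-key}
|\dot y+\lambda y|\le\tfrac{\lambda}{2}\,|y|\,.
\end{equation}
\end{proposition}
\begin{proof}
Let $t\in W_j$. The instant
$\max\{jT,\lfloor t/\tau_\lambda\rfloor\tau_\lambda\}$ is an update
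time in $(t-\tau_\lambda,t]$. Hence~\eqref{eqn-event} holds at $t$,
and it implies:
\begin{equation*}
|T_\lambda^{-1}BK_\lambda e|\le\sqrt{2\lambda}\,|T_\lambda^{-1}x|\,.
\end{equation*}
Set $Q=T_\lambda^{-1}P_\lambda^{-1}$, so that $T_\lambda^{-1}x=Qy$ and
$T_\lambda^{-1}B=QB\neq0$. Since $K_\lambda e$ is a scalar, we get:
\begin{equation*}
|QB|\,|K_\lambda e|\le\sqrt{2\lambda}\,\|Q\|\,|y|\,.
\end{equation*}
By~\eqref{eqn-jordan} and~\eqref{eqn-anybasis}, $Q$ commutes with $N$.
Its columns are thus $QN^iB=N^iQB$, $0\le i<n$, and each has norm at
most $|QB|$. So $\|Q\|\le\sqrt n\,|QB|$, and:
\begin{equation*}
|K_\lambda e|\le\sqrt{2n\lambda}\,|y|\le\tfrac{\lambda}{4}\,|y|\,.
\end{equation*}
Finally, $\dot x=(A+BK_\lambda)x+BK_\lambda e$
and~\eqref{eqn-jordan} give $\dot y+\lambda y=Ny+BK_\lambda e$, whose
norm is at most $(1+\frac\lambda4)|y|\le\frac\lambda2|y|$.
\end{proof}

\section{Stability Analysis of the Triggering Strategy}
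\label{sec-stab}

We can now prove the main result, which
contains~\cite[Theorem~5.1]{FM}. Write
$\kappa(\lambda)=n(1+\lambda)^{2n-2}$, which bounds
$\|P_\lambda\|\,\|P_\lambda^{-1}\|$ by~\eqref{eqn-norm}, and define:
\begin{equation}
\label{eqn-C}
C(\lambda)=\kappa(\lambda)
\Big(1+\tfrac32\lambda\Ton e^{\|A\|\Ton}\Big)e^{-\lambda\Toff/2}\,.
\end{equation}

\begin{theorem}
\label{thm-main}
Consider the system~\eqref{eqn-loop},~\eqref{eqn-canon} of any order
$n\ge1$, and a jammer with $0<\Toff<T$. There exists
$\lambda^*>\|N\|+1/2$, depending only on $n$, $\|A\|$, $T$ and
$\Toff$, with the following property. For every $\lambda\ge\lambda^*$,
and every $T_\lambda$, $\sigma$, $\tau_\lambda$ as in
Section~\ref{sec-trig}, the gain~\eqref{eqn-gain} and the strategy of
Definition~\ref{defn-trig} make the system globally exponentially
stable. More precisely, $C(\lambda)<1$ and:
\begin{equation}
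\label{eqn-ges}
|x(t)|\le\kappa(\lambda)\,C(\lambda)^{\lfloor t/T\rfloor}\,|x(0)|\,,
\quad t\ge0\,.
\end{equation}
\end{theorem}
\begin{proof}
The coefficient $C(\lambda)$ is a polynomial in $\lambda$ times
$e^{-\lambda\Toff/2}$, so it tends to zero. Choose $\lambda^*\ge32n$
such that $C(\lambda)<1$ for all $\lambda\ge\lambda^*$. Fix such a
$\lambda$ and a period $j$, and let $r=jT+\Toff$.

\emph{1) The window.} On $[jT,r]$, inequality~\eqref{eqn-key} gives:
\begin{equation*}
\tfrac{d}{dt}|y|^2=-2\lambda|y|^2+2y^{\top}(\dot y+\lambda y)
\le-\lambda|y|^2\,.
\end{equation*}
Hence $|x(t)|\le\kappa(\lambda)|x(jT)|$ on this interval, and
$|y(r)|\le e^{-\lambda\Toff/2}|y(jT)|$. At the endpoint,
\eqref{eqn-key} also gives $|\dot y(r)|\le\frac32\lambda|y(r)|$.

\emph{2) The rest of the period.} On $[r,(j+1)T)$ the input is
constant, so $\ddot x=A\dot x$ and $\dot x(t)=e^{A(t-r)}\dot x(r)$.
Integrating, we obtain for $t\in[r,(j+1)T]$:
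\begin{align*}
|x(t)|&\le|x(r)|+\Ton e^{\|A\|\Ton}\,|\dot x(r)|\\
&\le\|P_\lambda^{-1}\|
 \Big(1+\tfrac32\lambda\Ton e^{\|A\|\Ton}\Big)|y(r)|\\
&\le C(\lambda)\,|x(jT)|\,.
\end{align*}

In particular, $|x(jT)|\le C(\lambda)^j|x(0)|$ by induction on $j$.
Since $C(\lambda)<1\le\kappa(\lambda)$, the two steps together
give~\eqref{eqn-ges}.
\end{proof}

\begin{remark}
The proof in~\cite{FM} estimates the state at the last sampling
instant of the window, and so it must show that this instant comes
late enough. That is the purpose of its Theorem~4.3 and Claims~4.4
and~4.5. Here, \eqref{eqn-key} bounds both the state and the velocity
at the end of the window, wherever the last sample lies. We never need
to know that $\tau_\lambda$ is small, or even that a multiple of it
falls in the window. The semi-algebraic analysis
of~\cite[Claim~5.2]{FM} also disappears, because~\eqref{eqn-C}
involves neither $T_\lambda$ nor $\tau_\lambda$.
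\end{remark}

\begin{remark}
The matrix $Q$ in Proposition~\ref{prop-key} serves only to cover all
Jordan bases at once. For the choice $T_\lambda=P_{-\lambda}$ it is
the identity, and the bound on $K_\lambda e$ can be read directly
from~\eqref{eqn-event}.
\end{remark}

\section{Examples}
\label{sec-ex}

Formula~\eqref{eqn-C} can be evaluated by hand, and we do so for the
two plants simulated in~\cite{FM}, with $T=1$. Since
$\frac{d}{d\lambda}\ln C(\lambda)<\frac{2n-1}{\lambda}-\frac{\Toff}{2}$,
any $\lambda\ge\max\{32n,(4n-2)/\Toff\}$ with $C(\lambda)<1$ can serve
as $\lambda^*$.

\subsection{Example 1: a third-order plant}

The last row of $A$ is $[-3,-2,3]$, and the Frobenius norm gives
$\|A\|<5$. For $\Toff=0.1$ we find $\ln C(800)<-0.6$, and for
$\Toff=0.5$ we find $\ln C(110)<-0.6$. Thus $\lambda^*=800$ suffices
against a jammer that is active $90\%$ of the time, and
$\lambda^*=110$ against one that is active $50\%$ of the time. The
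thresholds computed numerically in~\cite{FM} are $1360$ and $210$.

\subsection{Example 2: a fifth-order plant}

The last row of $A$ is $[-7,10,-3,4,-6]$, so $\|A\|<15$. For
$\Toff=0.1$ we find $\ln C(1700)<-2$, and for $\Toff=0.5$ we find
$\ln C(240)<-1$. Thus $\lambda^*=1700$ and $\lambda^*=240$ suffice,
respectively. This plant lies outside the theorem of~\cite{FM}, where
it is treated by simulation.

\section{Conclusions and Future Work}
\label{sec-concl}

We have derived the stability theorem of~\cite{FM} from the single
inequality~\eqref{eqn-key}. It forces exponential decay while the
jammer sleeps, and it bounds the velocity from which the held
trajectory starts. For single-input controllable plants and known
jamming windows, this yields exponential stability in every order and
for every Jordan basis.

The transient constant $\kappa(\lambda)$ grows like $\lambda^{2n-2}$,
and our model has neither measurement noise nor actuator saturation. A
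natural next step is to determine how much jamming can be tolerated
when these effects limit the usable gain.

\end{document}
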